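\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\np}{\ensuremath{\mathcal{NP}}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Fractional 0--1 programming and higher-order submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Han, G\'omez and Prokopyev characterized the submodularity of a ratio of linear functions of binary variables by one inequality for each feasible set and each pair of its elements. We show that one inequality per maximal feasible set is enough. We also extend the characterization to differences of every order, and prove that the sign condition at one order forces it at all higher orders. As a result, every monotone ratio is a coverage function, and every submodular ratio is a directed hypergraph cut function. Recognizing submodularity takes linear time for one unconstrained ratio, but is co\np-complete once a cardinality constraint or a second ratio is added. Finally, we obtain a $0.4773$-approximation for sums of submodular ratios over a matroid. No value-oracle algorithm achieves this factor for general nonnegative submodular functions in polynomial time.
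\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Our subject is the \emph{fractional} 0--1 program
\begin{equation}\label{eq:intro}
\max_{x\in\F}\;\sum_{k\in M}\frac{\sum_{i\in N}a_{ki}x_i}{b_{k0}+\sum_{i\in N}b_{ki}x_i},
\end{equation}
with ratios indexed by $M=\{1,\dots,m\}$, variables indexed by $N=\{1,\dots,n\}$, and feasible region $\F\subseteq\{0,1\}^n$. Unless stated otherwise, the data satisfy:

\smallskip
\textbf{A1:} $b_{k0}>0$ and $b_{ki}>0$ for all $k\in M$ and $i\in N$.

\textbf{A2:} $a_{ki}\ge0$ for all $k\in M$ and $i\in N$.
\smallskip

Problem \eqref{eq:intro} includes assortment optimization under mixed logit demand, which is hard to approximate even without constraints \cite{rstt}. The survey \cite{bgp} describes many other applications. This hardness motivates the search for conditions on the data that lead to guarantees independent of $m$.

Han, G\'omez and Prokopyev \cite{hgp} give such a condition. Let $h(S)$ be the value of a single ratio at the indicator vector of $S\subseteq N$. Their Theorem~1 states that $h$ is submodular over a downward closed region $\F$ if and only if
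\begin{equation}\label{eq:hgp}
h(S\cup\{i\})+h(S\cup\{j\})\le a_i/b_i+a_j/b_j
\end{equation}
whenever $i,j\notin S$ are distinct and $S\cup\{i,j\}\in\F$. They deduce that monotone ratios are submodular and that submodular ratios are nearly monotone. For $\F=2^N$ these facts already yield a polynomial-time test. As we recall, the journal version of \cite{hgp} discusses such a test, and we do not claim its existence as new. A weaker property of logit revenues, the submodular order, is studied by Udwani \cite{udwani}.

Condition \eqref{eq:hgp} allows \eqref{eq:intro} to be passed to a general algorithm for submodular maximization. For nonnegative, possibly non-monotone objectives over a matroid, Buchbinder and Feldman \cite{bf} obtain the factor $0.401$, and Aggarwal and Lu \cite{al} obtain $4/9$; see \cite{threshold} for further progress. This route has a ceiling. Oveis Gharan and Vondr\'ak \cite{ov} show that polynomially many value queries cannot guarantee $0.478$. The bound was recently lowered to $8/17$ by Feldman and Kuhnle \cite{fk}, and to about $0.4704$ in \cite{al}. A better guarantee for \eqref{eq:intro} must therefore use more than submodularity.

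\textbf{Contributions and outline.} Section~\ref{sec:prelim} sets up the notation for higher-order differences.

Section~\ref{sec:single} contains the main result, Theorem~\ref{thm:main}, which strengthens Theorem~1 of \cite{hgp} in three ways. First, it covers every order $d$, with submodularity being the case $d=2$. Second, it involves only the maximal feasible sets; for $\F=2^N$, it replaces the $\binom n2 2^{n-2}$ inequalities \eqref{eq:hgp} by one. Third, it shows that the condition of order $d$ implies those of all higher orders. We use the theorem to identify the closed cone generated by submodular ratios. We also prove that no efficient test exists for a cardinality constraint or for two ratios, unless $\mathcal P=\np$ (Theorem~\ref{thm:hard}).

Section~\ref{sec:app} gives two applications. If all ratios are submodular over $2^N$ and $\F$ is a matroid, then \eqref{eq:intro} can be approximated within any factor below $2(e^{-1/2}-e^{-1})=0.477302\ldots$ (Theorem~\ref{thm:matroid}). This exceeds the ceiling of \cite{al,fk}. If the ratios satisfy only the condition of order $d$, then a factor $\Omega(1/d)$ is attainable, which is best possible up to a polylogarithmic factor (Proposition~\ref{prop:order}). Section~\ref{sec:conclusion} concludes.

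\section{Preliminaries}\label{sec:prelim}

\textbf{Notation and additional assumption.} We identify binary vectors with subsets of $N$, write $h_k$ for the $k$-th ratio in \eqref{eq:intro}, and let $t^+=\max\{t,0\}$. For a single ratio we omit $k$ and put
\[
A_S=a_0+\sum_{i\in S}a_i,\qquad B_S=b_0+\sum_{i\in S}b_i,\qquad h(S)=\frac{A_S}{B_S},\qquad r_i=\frac{a_i}{b_i}\quad(0\le i\le n).
\]
The constant $a_0$ is zero everywhere except in Theorem~\ref{thm:main}. As in \cite{hgp}, we assume:

\smallskip
\textbf{A3:} Every subset of a member of $\F$ belongs to $\F$.
\smallskip

\textbf{Higher-order differences.} For $f:2^N\to\mathbb R$ and disjoint sets $S$ and $T\ne\emptyset$, let
\[
D_Tf(S)=\sum_{Q\subseteq T}(-1)^{|Q|+1}f(S\cup Q).
\]
We say that $f$ \emph{alternates at order $d$} over $\F$ if $D_Tf(S)\ge0$ whenever $|T|=d$ and $S\cup T\in\F$. Order $1$ means that $f$ is monotone nondecreasing, and order $2$ means that $f$ is submodular. These conditions go back to Choquet \cite{choquet}; see also \cite{fh}. For general set functions, the condition at one order does not imply the next.

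The definition gives $D_Tf(S)=D_Tf(S\cup\{\ell\})+D_{T\cup\{\ell\}}f(S)$ for $\ell\notin S\cup T$. Iterating, we obtain for every $U\supseteq S\cup T$ that
\begin{equation}\label{eq:mobius}
D_Tf(S)=\sum_{T\subseteq Q\subseteq U\setminus S}D_Qf(U\setminus Q).
\end{equation}

\textbf{Exponential clocks.} We use the classical description of logit choice as a race. Let $\tau_0,\dots,\tau_n$ be independent exponential variables with rates $b_0,\dots,b_n$, and let $\tau_S=\min_{i\in S\cup\{0\}}\tau_i$. Then $\tau_S$ is exponential with rate $B_S$. The minimizing index $\iota(S)$ is independent of $\tau_S$ and equals $i$ with probability $b_i/B_S$. Hence $h(S)=\E[r_{\iota(S)}]$. For disjoint $S,T$ and $i\in T$, define
\begin{equation}\label{eq:pi}
\pi_i(S,T)=\Pp\Big(\tau_i=\max_{j\in T}\tau_j<\tau_S\Big)
=\int_0^\infty\frac{b_i}{e^{b_it}-1}\,e^{-B_St}\prod_{j\in T}(1-e^{-b_jt})\,dt>0.
\end{equation}

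\section{Higher-order submodularity of a single ratio and its implications}\label{sec:single}

\subsection{A necessary and sufficient condition at every order}
For $U\subseteq N$ and $i\in U$, let
\[
\gamma_i(U)=\frac{r_i-h(U)}{B_U-b_i}.
\]
The main result does not require \textbf{A2}.

\begin{theorem}\label{thm:main}
Let $a_0,\dots,a_n$ be arbitrary real numbers and let $d\ge1$. The following are equivalent:
\begin{enumerate}
\item[(i)] $h$ alternates at order $d$ over $\F$;
\item[(ii)] $h$ alternates at every order $d'\ge d$ over $\F$;
\item[(iii)] for every maximal $U\in\F$ and every $T\subseteq U$ with $|T|=d$,
\[
\sum_{i\in T}\pi_i(U\setminus T,T)\big(r_i-h(U\setminus T)\big)\ge0.
\]
\end{enumerate}
For $d=2$ they are also equivalent to:
\begin{enumerate}
\item[(iv)] for every maximal $U\in\F$ with $|U|\ge2$, the two smallest entries of $(\gamma_i(U))_{i\in U}$ have a nonnegative sum.
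\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, for all disjoint $S$ and $T\neq\emptyset$,
\begin{equation}\label{eq:average}
D_Th(S)=\sum_{i\in T}\pi_i(S,T)\big(r_i-h(S)\big).
\end{equation}
The left-hand side is the expectation of $\sum_{Q\subseteq T}(-1)^{|Q|+1}r_{\iota(S\cup Q)}$. Fix the clocks, and let $i$ have the latest clock in $T$. For nonempty $Q\subseteq T\setminus\{i\}$, the terms of $Q$ and $Q\cup\{i\}$ cancel. What remains is $r_{\iota(S\cup\{i\})}-r_{\iota(S)}$, which equals $r_i-r_{\iota(S)}$ if $\tau_i<\tau_S$ and zero otherwise. Since $\iota(S)$ is independent of $(\tau_S,(\tau_j)_{j\in T})$, taking expectations gives \eqref{eq:average}.

By \eqref{eq:average}, condition (iii) says that $D_Th(U\setminus T)\ge0$ for the indicated sets. Thus (ii)$\Rightarrow$(i)$\Rightarrow$(iii).

Next, let $|T|\ge2$. The numerator $A_S=B_Sh(S)$ is affine, so its difference along $T$ vanishes:
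\[
0=\sum_{Q\subseteq T}(-1)^{|Q|+1}\Big(B_S+\sum_{i\in Q}b_i\Big)h(S\cup Q)
=B_S\,D_Th(S)-\sum_{i\in T}b_i\,D_{T\setminus\{i\}}h(S\cup\{i\}).
\]
Fix a maximal $U\in\F$ and write $c_T=D_Th(U\setminus T)$ for nonempty $T\subseteq U$. With $S=U\setminus T$, the identity becomes
\begin{equation}\label{eq:recursion}
B_{U\setminus T}\,c_T=\sum_{i\in T}b_i\,c_{T\setminus\{i\}}\qquad(|T|\ge2).
\end{equation}
Under (iii) we have $c_T\ge0$ for $|T|=d$. By \eqref{eq:recursion} and induction, $c_T\ge0$ for all $|T|\ge d$. Then \eqref{eq:mobius} gives $D_Th(S)\ge0$ whenever $|T|\ge d$ and $S\cup T\subseteq U$. Every feasible set lies in a maximal one, so (ii) holds.

Finally, $B_{U\setminus\{i\}}h(U\setminus\{i\})=B_Uh(U)-a_i$, which gives $c_{\{i\}}=b_i\gamma_i(U)$. By \eqref{eq:recursion},
\[
B_{U\setminus\{i,j\}}\,c_{\{i,j\}}=b_ib_j\big(\gamma_i(U)+\gamma_j(U)\big).
\]
Hence (iii) and (iv) are equivalent for $d=2$.
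\end{proof}

In particular, submodularity over $2^N$ can be decided with $O(n)$ arithmetic operations and comparisons.

\begin{example}
Take $(a_1,a_2,a_3)=(3,2,1)$ and $(b_0,b_1,b_2,b_3)=(2,1,1,1)$, as in \cite[Example~1]{hgp}. Then $h(N)=6/5$ and $\gamma(N)=(9,4,-1)/20$. The single inequality $4-1\ge0$ shows that $h$ alternates at orders $2$ and $3$. The negative entry shows that $h$ is not monotone.\qed
\end{example}

We record a sufficient condition for later use.

\begin{corollary}\label{cor:light}
Let $\ell$ minimize $b_i$ over $i\in T$. If $r_\ell\ge|T|\,h(S)$, then $D_Th(S)\ge0$.
\end{corollary}

\begin{proof}
The function $b\mapsto b/(e^{bt}-1)$ is decreasing, so $\pi_\ell\ge\pi_i$ for all $i\in T$ by \eqref{eq:pi}. Now \eqref{eq:average} and \textbf{A2} give $D_Th(S)\ge\pi_\ell\,(r_\ell-|T|\,h(S))$.
\end{proof}

\subsection{Monotonicity implies coverage}
For disjoint $T,J\subseteq N$, let $\chi_{T,J}(S)$ equal $1$ if $S$ meets $T$ and avoids $J$, and $0$ otherwise. A \emph{coverage function} is a nonnegative combination of the functions $\chi_{T,\emptyset}$. Proposition~1 of \cite{hgp} states that a monotone ratio is submodular. Theorem~\ref{thm:main}, combined with the standard description of coverage functions by their M\"obius coefficients \cite{ch}, gives more.

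\begin{corollary}\label{cor:coverage}
The ratio $h$ is monotone nondecreasing over $2^N$ if and only if it is a coverage function. It is submodular over $2^N$ if and only if it is the sum of a coverage function and a linear function.
\end{corollary}

\begin{proof}
Let $c_T=D_Th(N\setminus T)$. The functions $h$ and $\sum_{T\neq\emptyset}c_T\chi_{T,\emptyset}$ vanish at $\emptyset$ and have the same marginal values by \eqref{eq:mobius}, so they coincide. Theorem~\ref{thm:main} with $d=1$ and $d=2$ gives the two forward implications. The converses hold because coverage functions are monotone and submodular.
\end{proof}

\subsection{On non-monotone ratios and hypergraph cuts}
We call a nonnegative combination of functions $\chi_{T,J}$ with $|J|\le1$ a \emph{directed hypergraph cut function}. These are the functions of \cite[Definition~5.2]{ov}, except that we allow a hyperedge to have no head. They are submodular because
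\begin{equation}\label{eq:head}
\chi_{T,\{j\}}=\chi_{T\cup\{j\},\emptyset}-\chi_{\{j\},\emptyset}.
\end{equation}
Every submodular ratio has this form. There may be exponentially many hyperedges, but they are easy to sample.

\begin{proposition}\label{prop:sample}
If $h$ is submodular over $2^N$, then $h=W\,\E[\chi_{T,J}]$ for a number $0\le W\le\sum_{i\in N}h(\{i\})$ and a random pair $(T,J)$ with $|J|\le1$. One can compute $W$ and sample $(T,J)$ in polynomial time.
\end{proposition}

\begin{proof}
Write $\gamma_i=\gamma_i(N)$ and $c_i=b_i\gamma_i=h(N)-h(N\setminus\{i\})$. For every $S$,
\[
B_S\big(h(N)-h(S)\big)=\sum_{i\notin S}\big(a_i-b_ih(N)\big)=\sum_{i\notin S}c_iB_{N\setminus\{i\}}
=B_S\sum_{i\notin S}c_i+\sum_{\substack{i<j\\ i,j\notin S}}b_ib_j(\gamma_i+\gamma_j).
\]
Let $R=\{i\in N:\tau_i<\tau_0\}$, so that $\Pp(R\cap S=\emptyset)=b_0/B_S$. To sample $R$, draw indices of $N\cup\{0\}$ without replacement, with probabilities proportional to $b$, until $0$ appears. Divide the last identity by $B_S$ and subtract it from its version for $S=\emptyset$. This gives
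\begin{equation}\label{eq:representation}
h(S)=\sum_{i\in S}c_i+\sum_{i<j}\frac{b_ib_j(\gamma_i+\gamma_j)}{b_0}\;\E\big[\chi_{R\cup\{i,j\},\emptyset}(S)\big].
\end{equation}
By Theorem~\ref{thm:main}, all sums $\gamma_i+\gamma_j$ are nonnegative, so at most one $c_i$ is negative. If none is, then \eqref{eq:representation} is the required mixture, with $W=h(N)$.

Suppose that $c_\nu<0$. By \eqref{eq:representation}, we have $h-c_\nu\chi_{\{\nu\},\emptyset}=W\,\E[\chi_{Q,\emptyset}]$ for an efficiently samplable set $Q$, where $W=h(N)-c_\nu=h(N\setminus\{\nu\})$. Evaluating at $\{\nu\}$ gives $W\,\Pp(\nu\in Q)=h(\{\nu\})+|c_\nu|$. When $\nu\in Q$, output $(Q\setminus\{\nu\},\{\nu\})$ with probability $|c_\nu|/(h(\{\nu\})+|c_\nu|)$. In all other cases output $(Q,\emptyset)$. By \eqref{eq:head}, the output satisfies $h=W\,\E[\chi_{T,J}]$.

In both cases the bound on $W$ follows from $h(S)\le\sum_{i\in S}a_i/(b_0+b_i)$.
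\end{proof}

We prove the converse for all orders, as this is needed in Section~\ref{sec:order}.

\begin{proposition}\label{prop:converse}
Let $T,J$ be disjoint with $|J|\le d-1$, and let $K\ge2$ be an integer. There is a ratio $h$ that alternates at order $d$ over $2^N$ and satisfies $|h-\chi_{T,J}|\le n/K$ everywhere. It can be constructed in time polynomial in $n$, $d$ and $\log K$.
\end{proposition}

\begin{proof}
Let $b_0=1$ and $K'=d(2nK^2)^{d+1}$. Set $(a_i,b_i)$ equal to $(K,K)$ on $T$, to $(0,K')$ on $J$, and to $(1/K,1/K)$ elsewhere. If $S$ meets $J$, then $h(S)\le nK/K'\le\min\{1/d,1/K\}$. Otherwise $h(S)=1-1/B_S$. The error bound follows.

Let $Q$ be disjoint from $S$ with $|Q|=d$, and let $\ell$ minimize $b_i$ over $Q$. Then $\ell\notin J$, so $r_\ell=1$. If $S$ meets $J$, Corollary~\ref{cor:light} gives $D_Qh(S)\ge0$. Otherwise $B_S\le nK$, and Jensen's inequality gives
\[
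\sum_{i\in Q}\pi_i(S,Q)=\E\prod_{i\in Q}(1-e^{-b_i\tau_S})\ge\E\big[(1-e^{-\tau_S/K})^d\big]\ge(1+KB_S)^{-d}\ge(2nK^2)^{-d}.
\]
Also $\pi_j(S,Q)\le\Pp(\tau_\ell<\tau_j)\le K/K'$ for $j\in Q\cap J$. By \eqref{eq:average},
\[
D_Qh(S)=\frac1{B_S}\sum_{i\in Q}\pi_i-\sum_{j\in Q\cap J}\pi_j\ge\frac{(2nK^2)^{-d}}{nK}-\frac{dK}{K'}>0.\qedhere
\]
\end{proof}

\begin{corollary}
The closed convex cone generated by the ratios that are submodular over $2^N$ is the cone of directed hypergraph cut functions.
\end{corollary}

Proposition~\ref{prop:converse} also shows that the conditions in Theorem~\ref{thm:main} become strictly weaker as $d$ grows. Indeed, if $|J|=d-1\ge1$ and $i\notin J$, then $D_J\chi_{\{i\},J}(\{i\})=-1$. For large $K$, the corresponding ratio therefore alternates at order $d$ but not at order $d-1$.

\subsection{On the complexity of recognition}
A region may have exponentially many maximal sets, and Theorem~\ref{thm:main} treats one ratio at a time. The next result shows that both difficulties are inherent. Recognizing submodularity is known to be hard for polynomials of degree four \cite{gs}.

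\begin{theorem}\label{thm:hard}
Under \textbf{A1} and \textbf{A2}, the following problems are co\np-complete:
\begin{enumerate}
\item[(i)] for any fixed $d\ge2$, deciding whether a given ratio alternates at order $d$ over $\{S:|S|\le p\}$, where $p$ is part of the input;
\item[(ii)] deciding whether a given sum of two ratios is submodular over $2^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
A violated inequality is a certificate, so both problems are in co\np. We reduce from \textsc{Partition}, which remains \np-complete when the two parts must have equal size \cite{gj}. Let $w_1,\dots,w_s$ be positive integers with sum $2W$, where $W$ is an integer, and write $w(S)=\sum_{\ell\in S}w_\ell$.

(i) Let $s=2q$. We ask whether some $S$ has $|S|=q$ and $w(S)=W$. Put
\[
L=20dqW,\qquad b_0=L-W,\qquad \beta=\frac1q\Big(4L-5W+\frac1{2L}\Big),\qquad p=q+d.
\]
There are $s$ \emph{ordinary} elements, with $(a_\ell,b_\ell)=(5w_\ell+\beta,w_\ell)$. There are also $d$ \emph{special} elements: $u$ with $(a_u,b_u)=(0,L)$, $v$ with $(a_v,b_v)=(80L,5L)$, and a set $Z$ of $d-2$ elements with coefficients $(0,5000dL^3)$.

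We must examine $D_Th(S)$ for $|T|=d$ and $|S|\le q$. Since $3L\le q\beta\le4L$, every ordinary element has $r_\ell\ge\beta/(2W)\ge30d$. Since $a_i\le16b_i+\beta$ for all $i$, we have $h(S)\le16+q\beta/b_0\le21$. Ordinary elements have smaller $b_i$ than special ones, so Corollary~\ref{cor:light} gives $D_Th(S)\ge0$ whenever $T$ contains an ordinary element.

It remains to consider $T=\{u,v\}\cup Z$, with $S$ consisting of ordinary elements. Write $B=B_S=L+w(S)-W\le2L$. Direct computation gives
\[
D_{\{u,v\}}h(S)=\frac{10L^2(B+3L)}{B(B+L)(B+5L)(B+6L)}\left[\frac{8B(B+L)}{B+3L}-A_S\right].
\]
The first factor is at least $1/(12L)$. Since $8B(B+L)=(5B-L)(B+3L)+3(B-L)^2$, the bracket equals
\[
\frac{3\,(w(S)-W)^2}{B+3L}+\beta\,(q-|S|)-\frac1{2L}.
\]
This is $-1/(2L)$ if $|S|=q$ and $w(S)=W$, and at least $1/(10L)$ otherwise. In both cases $|D_{\{u,v\}}h(S)|\ge1/(120L^2)$.

By \eqref{eq:average}, $D_Th(S)$ is the mean of the variable that equals $r_i-h(S)$ when $\tau_i=\max_{j\in T}\tau_j<\tau_S$, and zero when there is no such $i$. This variable lies in $[-21,16]$. It agrees with the corresponding variable for $\{u,v\}$ when all clocks in $Z$ precede $\tau_u$, an event that fails with probability at most $1/(5000L^2)$. As $37/5000<1/120$, the numbers $D_Th(S)$ and $D_{\{u,v\}}h(S)$ have the same sign. Thus $h$ fails to alternate at order $d$ exactly when the required partition exists.

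(ii) Here we ask whether some $S$ has $w(S)=W$. Add an ordinary element with $w_{s+1}=11W$. The question becomes whether some set of ordinary elements has weight $12W$. Add two special elements $u$ and $v$, so that $n=s+3$.

The ratio $h_1$ has $b_0=14W$, coefficients $(w_\ell,w_\ell)$ for the ordinary elements, and coefficients $(0,13W)$ for $u$ and $v$. Since $h_1\le13/27<1/2$, Corollary~\ref{cor:light} gives $D_Th_1(S)\ge0$ for every pair $T\ne\{u,v\}$. For the remaining pair,
\[
D_{\{u,v\}}h_1(S)=-\varphi\big(w(S)/W\big),\qquad\text{where }\ \varphi(t)=\frac{338\,t}{(t+14)(t+27)(t+40)}.
\]
The quantity $t\varphi'(t)/\varphi(t)=1-\frac t{t+14}-\frac t{t+27}-\frac t{t+40}$ is strictly decreasing and vanishes at $t=12$. So $\varphi$ increases strictly on $[0,12]$ and decreases strictly afterwards. Put
\[
\varphi_1=\varphi(12),\qquad\varphi_2=\max\varphi(12\pm1/W),\qquad\mu=\frac{\varphi_1+\varphi_2}2,\qquad\delta=\frac{1-\varphi_2/\mu}{2n}.
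\]

The ratio $h_2$ has $b_0=b_u=b_v=1$, $b_\ell=\delta$ for the ordinary elements, and $a_i=3\mu b_i$ for all $i\in N$. It is monotone, hence submodular. For a set $S$ of ordinary elements and $\sigma=\delta|S|$,
\[
\varphi_2\le\mu(1-2\sigma)\le D_{\{u,v\}}h_2(S)=\frac{6\mu}{(1+\sigma)(2+\sigma)(3+\sigma)}\le\mu<\varphi_1.
\]
Therefore $h_1+h_2$ fails to be submodular exactly when $w(S)=12W$ for some $S$.
\end{proof}

\section{Applications}\label{sec:app}

We now return to \eqref{eq:intro}. Let $f=\sum_{k\in M}h_k$ be its objective and $\opt$ its optimal value. The data are rational throughout.

\subsection{Submodular ratios under a matroid constraint}
Let
\[
\lambda=e^{-1/2}=0.606530\ldots,\qquad\rho=2\lambda(1-\lambda)=0.477302\ldots.
\]

\begin{theorem}\label{thm:matroid}
Suppose that every $h_k$ is submodular over $2^N$, and that $\F$ is a matroid given by an independence oracle. For every $\varepsilon\in(0,1)$, Algorithm~\ref{alg} returns $S\in\F$ with $\E f(S)\ge(\rho-\varepsilon)\opt$, in time polynomial in the input size and $1/\varepsilon$.
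\end{theorem}

The theorem is of interest for constrained, non-monotone problems. The factor $1/2$ is already known without constraints \cite{bfns}, and $1-1/e$ is known for monotone objectives \cite{ccpv}.

Let $P(\F)$ be the convex hull of the independent sets. We use \emph{pipage rounding} \cite{ccpv,vondrak}: given $y\in P(\F)$ and a submodular function, it returns in polynomial time a random independent set whose expected value is at least that of the set containing each $i$ independently with probability $y_i$. Write $x(T)=\sum_{i\in T}x_i$.

\begin{algorithm}
\caption{Sampling and Rounding for Sums of Submodular Ratios}\label{alg}
\begin{enumerate}
\item[\emph{Step 1.}] Delete every $i$ with $\{i\}\notin\F$. Apply Proposition~\ref{prop:sample} to each ratio to write $f=W\,\E[\chi_{T,J}]$.
\item[\emph{Step 2.}] Draw $s=\lceil8n^2\varepsilon^{-2}\ln(2^{n+3}/\varepsilon)\rceil$ independent copies $(T_\ell,J_\ell)$ of $(T,J)$.
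\item[\emph{Step 3.}] Find $x\in P(\F)$ maximizing $\sum_{\ell=1}^s\min\{1-x(J_\ell),\,x(T_\ell)\}$ by linear programming.
\item[\emph{Step 4.}] Draw $y\le x$ as in Proposition~\ref{prop:round}, and return the pipage rounding of $y$.
\end{enumerate}
\end{algorithm}

Transforming a linear programming solution before rounding it is a classical idea \cite{gw}. Concave relaxations combined with downward transformations are studied for submodular polynomials by Du \cite{du}. The transformation we need is random and treats hyperedges of all sizes at once.

\begin{proposition}\label{prop:round}
For every $x\in[0,1]^n$ there is an explicit random vector $y$, with $0\le y\le x$, such that for all disjoint $T,J$ with $|J|\le1$,
\begin{equation}\label{eq:round}
\E\Big[\prod_{j\in J}(1-y_j)\Big(1-\prod_{i\in T}(1-y_i)\Big)\Big]\ge\rho\,\min\{1-x(J),\,x(T)\}.
\end{equation}
\end{proposition}

\begin{proof}
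\emph{An auxiliary function.} Let $g(t)=t/(1-e^{-t})$, with $g(0)=1$, and let $q(u)=\rho\,g(\frac12-u)$ for $0\le u\le\frac12$. We have $g'(t)/g(t)=1/t-1/(e^t-1)\in[0,\frac12]$. Hence $q$ decreases from $q(0)=\lambda$ to $q(\frac12)=\rho$, and
\begin{gather}
q'(u)\ge-q(u)/2,\qquad q(u)\ge\lambda(1-u/2),\label{eq:qa}\\
q(u)(1-e^{-z})\ge\rho z\qquad\text{for }0\le z\le\tfrac12-u.\label{eq:qb}
\end{gather}
The expansion $g(t)=1+t/2+\sum_{k\ge1}2t^2/(t^2+4\pi^2k^2)$ gives $g''\le\sum_{k\ge1}1/(\pi k)^2=1/6$. Moreover, $q'(0)=-\lambda(2-3\lambda)/(1-\lambda)<-0.278$. By Taylor's theorem,
\begin{equation}\label{eq:qc}
q(u)\le\lambda-0.278u+0.04u^2\le\lambda-u/4.
\end{equation}
Thus $\lambda(1-q(u))\ge\rho/2+0.1686u-0.0243u^2$. Multiply this by $e^u\ge1+u+u^2/2+u^3/6$ and drop the terms of degrees four and five, whose sum is nonnegative. We obtain
\[
\lambda e^u(1-q(u))-\rho(\tfrac12+u)\ge u\,(-0.0701+0.263u+0.099u^2)\ge\tfrac5{16}\,u\,(u-\tfrac14),
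\]
where the last step uses $u^2\ge u/2-1/16$. Consequently,
\begin{equation}\label{eq:qd}
\lambda e^u(1-q(u))+\tfrac13u(\tfrac14-u)^+\ge\rho(\tfrac12+u).
\end{equation}

\emph{Construction of $y$.} Let $u_i=|x_i-\frac12|$. We define a martingale $X$ indexed by the finite set $\{0,u_1,\dots,u_n\}$. Set $X(0)=0$. Going through the values $u$ in increasing order, choose
\[
X(u)\in\{-\tfrac23\sqrt u,\ \tfrac12\sqrt u\}
\]
at random, with conditional mean equal to the preceding value of $X$. This is possible because the preceding value lies between the two choices. A mean-zero variable on these two points has second moment $u/3$, so
\[
\E X(u)=0,\qquad\E[X(u)X(v)]=\tfrac13\min\{u,v\}.
\]
Call $i$ \emph{small} if $x_i\le\frac12$, and \emph{large} otherwise. A small index with $x_i>\frac14$ is also called \emph{medium}. Let $y_i=1-\zeta_i$, where
\[
\zeta_i=\begin{cases}e^{-x_i}+(x_i-\frac14)^+X(u_i)&\text{if $i$ is small},\\ q(u_i)-X(u_i)&\text{if $i$ is large}.\end{cases}
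\]

If $i$ is medium, then $u_i<\frac14$. Hence $X(u_i)\ge-\frac13$ and $e^{x_i}X(u_i)\le\frac12\sqrt{u_i}\,e^{1/2-u_i}\le\frac14e^{1/4}<\frac13$. Also $\frac13(x_i-\frac14)\le\frac13x_i^2\le e^{-x_i}-1+x_i$. It follows that every small $i$ satisfies
\begin{equation}\label{eq:small}
1-x_i\le\zeta_i\le\exp\big(-x_i+\tfrac13(x_i-\tfrac14)^+\big)\le e^{-5x_i/6}.
\end{equation}
If $i$ is large, then \eqref{eq:qa} and $\frac12\sqrt u\le\frac1{10}+\frac58u$ give $\zeta_i\ge\frac12-u_i=1-x_i$. Also \eqref{eq:qc} gives $\zeta_i\le\lambda-u_i/4+\frac23\sqrt{u_i}<1$. Thus $0\le y\le x$.

\emph{Proof of \eqref{eq:round}.} We may assume that $J=\{j\}$, since an empty $J$ behaves like an extra index with $x_j=0$. Write $u=u_j$, $t=x(T)$ and $z=\min\{1-x_j,t\}$. We must show that
\[
V:=\E\Big[\zeta_j\Big(1-\prod_{i\in T}\zeta_i\Big)\Big]\ge\rho z.
\]
If $j$ is large, then $z\le\frac12-u$. If $j$ is small, then $z\le\frac12+u$ and $\zeta_j=\lambda e^u+(\frac14-u)^+X(u)$.

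\smallskip
\emph{Case 1: $T$ has no large index and at most one medium index.} If $i\in T$ is medium, then the product over $T$ equals $e^{-t}+\kappa X(u_i)$ for a constant $0\le\kappa\le x_i-\frac14\le x_i/2$. If there is no medium index, take $\kappa=0$. For large $j$ the covariance term in $V$ is nonnegative, so $V\ge q(u)(1-e^{-z})\ge\rho z$ by \eqref{eq:qb}. For small $j$ we have $\kappa\le z/2$, and so
\[
V-\rho z\ge\lambda e^u(1-e^{-z})-\frac{uz}{24}-\rho z.
\]
The right-hand side is concave in $z$ and vanishes at $z=0$. At $z=\frac12+u$ it is at least $(\lambda-\frac1{24}-\rho)u\ge0$. Hence it is nonnegative in between.

\smallskip
\emph{Case 2: $T$ has no large index and at least two medium indices.} Now $t>\frac12$ and $\sum_{i\in T}(x_i-\frac14)^+\le t-\frac12$. By \eqref{eq:small}, $\prod_{i\in T}\zeta_i\le\lambda e^{-2(t-1/2)/3}$. For large $j$ we get $V\ge q(u)(1-\lambda)\ge\rho z$ from \eqref{eq:qb}. For small $j$, put $w=z-\frac12\in[0,u]$. Since $\lambda-\lambda^2/3>0.483>\rho$,
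\[
V\ge\lambda e^w-\lambda^2e^{w/3}\ge\rho/2+(\lambda-\lambda^2/3)w\ge\rho z.
\]

\emph{Case 3: $j$ is large and $T$ has a large index $i$.} By \eqref{eq:qa} and $\rho>4/9$,
\[
V\ge\E[\zeta_j(1-\zeta_i)]\ge q(u)(1-\lambda)-\frac u3\ge\frac\rho2-\Big(\frac\rho4+\frac13\Big)u\ge\rho(\tfrac12-u)\ge\rho z.
\]

\emph{Case 4: $j$ is small and $T$ has at least two large indices.} For large $i$, \eqref{eq:qc} gives $\E\zeta_i^2\le(\lambda-u_i/4)^2+u_i/3<\frac12$. By the Cauchy--Schwarz inequality, $\E\prod_{i\in T}\zeta_i<\frac12$. Since $\zeta_j\ge1-x_j\ge z$, we get $V\ge z/2$.

\smallskip
\emph{Case 5: $j$ is small and $T$ has exactly one large index $i$.} Put $v=u_i$. Then $\E[\zeta_j\zeta_i]=H(v)$, where
\[
H(v)=\lambda e^uq(v)-\tfrac13(\tfrac14-u)^+\min\{u,v\}.
\]
By \eqref{eq:qd}, $\lambda e^u-H(u)\ge\rho(\frac12+u)$. If $v\ge u$, then $H(v)\le H(u)$, and so $V\ge\lambda e^u-H(v)\ge\rho z$.

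Suppose that $v<u$, and put $w=z-\frac12\in[v,u]$. The small indices of $T$ have total $x$-value at least $w-v$. By \eqref{eq:small},
\begin{equation}\label{eq:last}
V-\rho z\ge\lambda e^u-e^{-5(w-v)/6}H(v)-\rho(\tfrac12+w).
\end{equation}
Since $H(v)\ge0$, the right-hand side is concave in $w$, and it suffices to check the two endpoints.

At $w=v$ it equals $\lambda e^u(1-q(v))+\frac v3(\frac14-u)^+-\rho(\frac12+v)$. This expression is nonnegative at $u=v$ by \eqref{eq:qd}. It is nondecreasing in $u$ because $\lambda(1-\lambda)>\frac16\ge\frac v3$.

For the endpoint $w=u$, note that \eqref{eq:qa} gives, for $0<\xi<u$,
\[
H'(\xi)+\tfrac56H(\xi)\ge\tfrac13\Big[\lambda e^uq(\xi)-(\tfrac14-u)^+(1+\tfrac56\xi)\Big]\ge\tfrac13\big(\lambda\rho-\tfrac14\big)>0.
\]
Hence $e^{-5(u-v)/6}H(v)\le H(u)$. The right-hand side of \eqref{eq:last} at $w=u$ is therefore at least $\lambda e^u-H(u)-\rho(\frac12+u)\ge0$.
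\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
After Step 1 all singletons are feasible, so $W\le\sum_if(\{i\})\le n\,\opt$. Let $\hat f=\frac Ws\sum_{\ell}\chi_{T_\ell,J_\ell}$. By Hoeffding's inequality and a union bound over the $2^n$ sets, with probability at least $1-\varepsilon/4$ we have
\[
|\hat f(S)-f(S)|\le\frac{\varepsilon W}{4n}\le\frac\varepsilon4\,\opt\qquad\text{for all }S\subseteq N.
\]
Condition on this event. At binary points, the objective of Step 3 multiplied by $W/s$ equals $\hat f$. Its maximum is therefore at least $(1-\varepsilon/4)\opt$. Since $0\le y\le x$, we have $y\in P(\F)$. As $\hat f$ is submodular, pipage rounding and \eqref{eq:round} give $\E\hat f(S)\ge\rho(1-\varepsilon/4)\opt$. Thus $\E f(S)\ge(\rho-\varepsilon/2)\opt$. Removing the conditioning costs at most $\varepsilon\opt/4$, because $f\ge0$.

Step 3 takes polynomial time by the ellipsoid method. In Step 4, we compute the transition probabilities to polynomially many bits and round $y$ down to the same precision. Since $0\le f\le n\,\opt$, the additional loss can be kept below $\varepsilon\opt/4$.
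\end{proof}

The constant $\rho$ is the exact integrality gap of the relaxation in Step 3 over directed hypergraph cut functions. The matching example adapts the construction behind the bound $0.478$ of \cite{ov}.

\begin{example}
Let $N$ be the disjoint union of $N_1$ and $N_2$, where $|N_1|=L$ and $|N_2|=2L^3$. A set is feasible if it has at most $L^2$ elements in $N_2$. Choose $j$ uniformly from $N_1$. With probability $\alpha=(1-\lambda)/\lambda$, let $T$ consist of a uniform element of $N_1\setminus\{j\}$. Otherwise let $T$ be a uniform $L$-subset of $N_2$. For the objective $\E[\chi_{T,\{j\}}]$, the point equal to $1/2$ on $N_1$ and $1/(2L)$ on $N_2$ has relaxed value $1/2$. As $L\to\infty$, a feasible set containing a fraction $t$ of $N_1$ has value at most
\[
(1-t)\big(\alpha t+(1-\alpha)(1-\lambda)\big)+o(1).
\]
The quadratic is maximized at $t=1-\lambda$, where it equals $\rho/2$.\qed
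\end{example}

\subsection{Ratios of higher order}\label{sec:order}
The conditions of order $d>2$ give guarantees independent of $m$ for objectives that need not be submodular. The next result assumes nothing about infeasible sets. Its proof uses a factor-two threshold bound that is familiar for logit revenues; see, e.g., \cite{eh}.

\begin{proposition}\label{prop:order}
Let $d\ge2$, and consider instances of \eqref{eq:intro} in which every ratio alternates at order $d$ over $\F$.
\begin{enumerate}
\item[(i)] An $\alpha$-approximation algorithm for maximizing monotone submodular functions over $\F$ yields a randomized $\alpha/(2ed)$-approximation algorithm for \eqref{eq:intro}.
\item[(ii)] There is an absolute constant $C$ such that, for every sufficiently large $d$, it is \np-hard to approximate \eqref{eq:intro} within $C(\log d)^4/d$, even when $\F=2^N$.
\end{enumerate}
\end{proposition}

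\begin{proof}
(i) For a single ratio, define
\[
\psi(S)=\int_0^\infty\min\Big\{1,\ \frac1{b_0}\sum_{i\in S:\,r_i>\theta}b_i\Big\}\,d\theta.
\]
This function is monotone and submodular over $2^N$, and it is easy to evaluate. Since $h(S)=\int_0^\infty B_S^{-1}\sum_{i\in S:\,r_i>\theta}b_i\,d\theta$, we have $h\le\psi$. Applying the given algorithm to $\sum_k\psi_k$ therefore gives $U\in\F$ with $\E\sum_k\psi_k(U)\ge\alpha\,\opt$. Let $S$ contain each element of $U$ independently with probability $1/d$. Then $S\in\F$, and it suffices to prove $\E h(S)\ge\psi(U)/(2ed)$ for each ratio and each fixed $U$.

Let $\theta^*\ge0$ solve $b_0\theta=\sum_{i\in U}b_i(r_i-\theta)^+$, and let $U^*=\{i\in U:r_i\ge\theta^*\}$. Then $h(U^*)=\theta^*$. Splitting the integral at $\theta^*$ gives $\psi(U)\le2\theta^*$. By \eqref{eq:average}, $D_Th(U^*)<0$ for every nonempty $T\subseteq U\setminus U^*$. Hence $|U\setminus U^*|\le d-1$, and
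\[
\E h(S)\ge\Big(1-\frac1d\Big)^{d-1}\,\frac{\E A_{S\cap U^*}}{B_{U^*}}\ge\frac{\theta^*}{ed}\ge\frac{\psi(U)}{2ed}.
\]

(ii) Chan \cite{chan} proved that there is a constant $C'$ such that, for all large $\Delta$, it is \np-hard to approximate maximum independent set within $C'(\log\Delta)^4/\Delta$ in graphs of maximum degree $\Delta$. Take $\Delta=d-1$, and let $\Gamma(i)$ be the neighborhood of vertex $i$. The sum $\sum_i\chi_{\{i\},\Gamma(i)}(S)$ counts the vertices of $S$ with no neighbor in $S$. These vertices form an independent set, so the maximum of the sum is the independence number.

Given $\eta\in(0,1]$, replace each term by the ratio from Proposition~\ref{prop:converse} with $K=\lceil4n^2/\eta\rceil$. The total error is at most $\eta/4$. An $\eta$-approximate solution of the resulting instance of \eqref{eq:intro} thus gives an $\eta/2$-approximate independent set.
\end{proof}

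In (i) one may take $\alpha=1-1/e$ for a matroid \cite{ccpv} or a capacity constraint \cite{sviridenko}.

\section{Conclusion}\label{sec:conclusion}

For a ratio of linear functions with positive denominator coefficients, the sign conditions on discrete differences form a chain, and each of them is decided at the maximal feasible sets. The submodular ratios of \cite{hgp} therefore generate a much smaller class than all submodular functions, and this class admits a better approximation factor over matroids. Two questions remain open here. We show that $\rho$ is optimal for our relaxation, but not that it is optimal among polynomial-time algorithms. A polylogarithmic gap also remains in Proposition~\ref{prop:order}.

\end{document}
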